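# A SHORT PROOF OF THE INCONSISTENCY OF A DIRICHLET BAYES ESTIMATOR OF A SURVIVAL FUNCTION WITH A KNOWN FACTOR

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let a sample be drawn from the survival function $\bar F_0\bar G_0$, with $F_0$ known and $G_0$ unknown and continuous. Give the unknown distribution a Dirichlet prior with parameter $\alpha$, and assume that $F_0$ and $\alpha$ have positive densities on $(0,\infty)$. Shyamalkumar (1996) showed that the Bayes estimator of $\bar G_0(u)$ then tends to one almost surely when $G_0$ has full support. We give a shorter proof, valid at every $u$ with $\bar G_0(u)>0$. The estimator is found by differentiating a product of functions of one variable, and is bounded on both sides by telescoping products. The only outside results used are the Pólya urn rule and the strong law of large numbers for indicators.

*Key words and phrases:* Dirichlet process prior, Bayesian inconsistency, survival analysis, Pólya urn.

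## 1 Introduction

A lifetime $X$ with unknown distribution $G$ competes with an independent lifetime $Y$ with known distribution $F_0$. Only $Z=X\wedge Y$ is recorded, and we are not told which of the two it is. Thus $Z$ has survival function $\bar F_0\bar G$, where $\bar G=1-G$, and is uniformly stochastically smaller than $Y$. The problem is to estimate $\bar G$ from a sample of $Z$'s.

Rojo and Samaniego (1991) found that maximum likelihood under this ordering constraint is inconsistent for continuous, increasing $F_0$. The main result of Shyamalkumar (1996, Theorem 5.2) is that the Dirichlet prior fails too. If $F_0$ and the prior parameter have positive densities, and the true distribution is continuous with full support, then the posterior mean of $\bar G(u)$ tends to one. Dirichlet inconsistencies in other models have received simple treatments, see Ghosh, Hjort, Messan and Ramamoorthi (2006) and Linero (2026). For the present model the original proof is the only one known to us.

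That proof introduces the unobserved censoring indicators, quotes the censored data estimator of Susarla and Van Ryzin (1976), derives the joint density of the data and the indicators, and sums the indicators out. It then expands the logarithm of the estimator. The leading term is an empirical cumulative hazard, which is treated by the Glivenko–Cantelli theorem and a mapping theorem of Rubin, and two remainders have to be controlled.

The proof below needs none of these steps. It rests on two observations. First, for arguments in decreasing order, the marginal joint survival function of the data is a product of functions of one variable, so Bayes' formula can be read off by differentiation. Second, the resulting product telescopes when a single function in it is replaced by a constant. This gives an inequality for every sample size, and the theorem follows by counting observations.

Section 2 records the one property of the prior that is needed. Section 3 derives the estimator, proves the theorem and discusses it. Section 4 concludes.

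## 2 Pre-requisites on the Dirichlet Process Prior

Let $\alpha$ be a measure on $(0,\infty)$ with total mass $M\in(0,\infty)$, and write $\bar\alpha(t)=\alpha(t,\infty)$. Let $G$ be a Dirichlet process with parameter $\alpha$ and, given $G$, let $X_1,X_2,\ldots$ be i.i.d. from $G$. The sequence is exchangeable and obeys the Pólya urn rule.

**Proposition 2.1 (Ferguson, 1973; Blackwell and MacQueen, 1973)** *For $i\ge1$, the conditional law of $X_i$ given $X_1,\ldots,X_{i-1}$ is $(\alpha+\sum_{j<i}\delta_{X_j})/(M+i-1)$.*

**Fact 2.1** *If $t_1\ge\cdots\ge t_r>0$, then*

$$P(X_1>t_1,\ldots,X_r>t_r)=\prod_{i=1}^r\frac{\bar\alpha(t_i)+i-1}{M+i-1}.\tag{1}$$

PROOF. If $X_j>t_j$ for all $j<i$, then all $i-1$ earlier draws exceed $t_i$. On this event the conditional probability that $X_i>t_i$ is therefore the $i$th factor in (1). □

**Remark 2.1** Formula (1) is known. Moments of this kind underlie the calculation of Susarla and Van Ryzin (1976). Products over ordered arguments are studied by Mai, Schenk and Scherer (2016), and the Dirichlet case is discussed in Mai (2020, Section 6.2). Running the urn in decreasing order is also the device that Shyamalkumar (1996, Lemma 5.1) applies to the censored observations. Here it is applied to all the observations at once, before any density is taken.

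## 3 Bayesian Estimator: Continuous Case

### 3.1 The Estimator

The following assumptions are in force from now on.

- $F_0$ and $\alpha$ have Lebesgue densities $f_0$ and $\alpha'$, which are finite and positive on $(0,\infty)$.
- The data are i.i.d. from $H_0=1-\bar F_0\bar G_0$, where $G_0$ is a continuous distribution function on $(0,\infty)$. In particular they are almost surely distinct.

We keep $P$ for probability in the Bayesian model. Under $P$, the variables $X_0,X_1,X_2,\ldots$ are sampled from a Dirichlet process $G$ as in Section 2, the variables $Y_1,Y_2,\ldots$ are i.i.d. from $F_0$ and independent of $G$ and the $X$'s, and $Z_i=X_i\wedge Y_i$ for $i\geq1$. The extra draw $X_0$ lets us write the Bayes estimator under squared error loss as

$$\hat{\bar G}_n(u)=E[\bar G(u)\mid Z_1,\ldots,Z_n]=P(X_0>u\mid Z_1,\ldots,Z_n),\qquad u>0.$$

Define

$$b(z)=\bar\alpha(z)+\frac{\bar F_0(z)\,\alpha'(z)}{f_0(z)},\qquad z>0.$$

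This function is finite and satisfies $b\ge\bar\alpha>0$. It need not be bounded or integrable.

**Lemma 3.1** *Let the observations be distinct, with ordered values $z_1>\cdots>z_n$, and let $k$ of them exceed $u$. Then Bayes' formula gives*

$$\hat{\bar G}_n(u)=\frac{\bar\alpha(u)+k}{M+n}\prod_{i=k+1}^n\left(1+\frac1{b(z_i)+i-1}\right).\tag{2}$$

PROOF. The event that some $Z_i$ equals $u$ is null. By exchangeability it is therefore enough to work on the open set

$$C=\{z:\ z_1>\cdots>z_k>u>z_{k+1}>\cdots>z_n>0\}.$$

Put $S_j(t)=\bar F_0(t)(\bar\alpha(t)+j)$ and $c_n=1/\prod_{i=1}^n(M+i-1)$. For $z\in C$, apply (1) to the list $z_1,\ldots,z_n$, and then to the same list with $u$ inserted in position $k+1$. Since the $Y$'s are independent of the $X$'s,

$$
\begin{aligned}
P(Z_i>z_i\text{ for all }i\le n)&=c_n\prod_{i=1}^nS_{i-1}(z_i),\\
P(X_0>u,\ Z_i>z_i\text{ for all }i\le n)&=c_n\,\frac{\bar\alpha(u)+k}{M+n}\prod_{i\le k}S_{i-1}(z_i)\prod_{i>k}S_i(z_i).
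\end{aligned}
$$

Each $S_j$ is absolutely continuous, and almost everywhere

$$-S_j'=\bar F_0\alpha'+f_0(\bar\alpha+j)=f_0\,(b+j).\tag{3}$$

Write $Z=(Z_1,\ldots,Z_n)$. On $C$, the densities of the measures $P(Z\in\cdot)$ and $P(X_0>u,\,Z\in\cdot)$ are obtained from the two products above by replacing each $S_j$ with $f_0(b+j)$. Indeed, for a box $\prod_i(s_i,t_i]$ with closure in $C$, inclusion–exclusion replaces each factor $S_j(z_i)$ by $S_j(s_i)-S_j(t_i)=\int_{s_i}^{t_i}f_0(b+j)$, and such boxes determine a finite measure on $C$.

Divide the second density by the first. The factors with $i\le k$ cancel, and each $i>k$ leaves $(b(z_i)+i)/(b(z_i)+i-1)$. This is (2). □

**Remark 3.1** Exactly $i-1$ observations exceed $z_i$, so (2) is the estimator (6) of Shyamalkumar (1996). As in that paper, we use this version of the conditional expectation at every sample of distinct values. The choice of version matters only if $G_0$ has a singular part, a case which the next theorem includes.

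### 3.2 Inconsistency

**Theorem 3.1** *Under the assumptions of Section 3.1, for every $u>0$ with $\bar G_0(u)>0$,*

$$\hat{\bar G}_n(u)\to1\quad a.s.(H_0),$$

*and the convergence is uniform on $(0,u]$. In particular, the Bayes estimator is inconsistent at every continuous $G_0$.*

PROOF. For $c>0$ and $0\le j\le n$ we have the telescoping identity

$$\prod_{i=j+1}^n\left(1+\frac1{c+i-1}\right)=\frac{c+n}{c+j}.\tag{4}$$

For $i>k$ we have $b(z_i)\ge\bar\alpha(z_i)\ge\bar\alpha(u)$. Hence (2) and (4), with $c=\bar\alpha(u)$ and $j=k$, give

$$\hat{\bar G}_n(u)\le\frac{\bar\alpha(u)+n}{M+n}\le1.\tag{5}$$

For a lower bound, fix an integer $K\ge M$, and let $m$ be the number of observations with $z_i\le u$ and $b(z_i)>K$. Discard their factors from (2), each of which exceeds one. In the remaining $n-k-m$ factors, replace $b(z_i)$ by $K$. Neither step increases the product. Since $1+1/(K+i-1)$ decreases in $i$, what is left is smallest when the remaining indices are the last ones, $k+m+1,\ldots,n$. So by (4),

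$$\hat{\bar G}_n(u)\ \ge\ \frac{\bar\alpha(u)+k}{M+n}\cdot\frac{K+n}{K+k+m}\ \ge\ \frac{k}{k+m+K}.\tag{6}$$

By the strong law, almost surely and for all integers $K\ge M$ at once,

$$\frac kn\to\bar H_0(u)=\bar F_0(u)\bar G_0(u)>0,\qquad \frac mn\to p_K:=H_0\{z\le u:\ b(z)>K\}.$$

Thus $\liminf_n\hat{\bar G}_n(u)\ge\bar H_0(u)/(\bar H_0(u)+p_K)$. Because $b$ is finite, $p_K\to0$ as $K\to\infty$. Together with (5), this proves the convergence.

Lowering $u$ can only increase $k$ and decrease $m$, so the last bound in (6) holds throughout $(0,u]$. This gives uniformity. Finally, a continuous $G_0$ has a point $u$ with $\bar G_0(u)=1/2$, and there the limit is wrong. □

**Remark 3.2** The original proof assumes full support, so that $\bar G_0(u)>0$ for all $u$. Theorem 3.1 therefore contains the original theorem. The condition $\bar G_0(u)>0$ cannot simply be omitted. If $G_0(\tau)=1$ and $u>\tau$, then almost surely $k=0$ and $b(z_i)\ge\bar\alpha(\tau)$ for all $i$. By (4), $\hat{\bar G}_n(u)\le\bar\alpha(u)/\bar\alpha(\tau)<1$ for every $n$.

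### 3.3 Discussion and heuristics

The bounds also show how fast the estimator fails. Suppose that $b\le K$ on $(0,u]$ for some $K\ge M$. Then $m=0$, and (5) and (6), whose derivation holds for any real $K\ge M$, give

$$\frac{\alpha(0,u]}{M+n}\ \le\ 1-\hat{\bar G}_n(u)\ \le\ \frac{K}{K+k}.$$

If also $\bar G_0(u)>0$, the estimated mass of $(0,u]$ is almost surely of exact order $1/n$. For example, when $\alpha=MF_0$ we have $b=2M\bar F_0$, and $K=2M$ serves for every $u$.

The following interpretation is not part of the proof. Shyamalkumar (1996) attributed the inconsistency to the absence of ties, which a discrete $G$ with appreciable mass in $(0,u]$ would produce. This mechanism is visible in (3). For an untied observation with $j$ observations above it, the term $\bar F_0\alpha'$ is the weight of explaining it by a new atom of $G$. The term $f_0(\bar\alpha+j)$ is the weight of explaining it by $F_0$. Only the second weight grows with $j$, so in a large sample nearly every observation below $u$ is charged to $F_0$.

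## 4 Concluding Remarks

The theorem and the formula for the estimator are due to Shyamalkumar (1996), and the product formula (1) is classical. The contribution of this note is the route between them. Differentiating the joint survival function removes the censoring indicators and the appeal to the Susarla–Van Ryzin estimator. Inequality (6) removes the logarithmic expansion, its remainders and the convergence of the empirical hazard. The true distribution enters the argument only through the distinctness of the data and the limits of the two proportions $k/n$ and $m/n$.
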